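# Limits of Exact Block Selection by Convex Penalties with Application to the LOP-$\ell_2/\ell_1$ Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**—The latent optimally partitioned (LOP)-$\ell_2/\ell_1$ penalty is meant to act as a mixed $\ell_2/\ell_1$ norm whose blocks collect components of similar magnitudes. This paper determines how similar the magnitudes must be for *any* convex penalty to do so exactly. Consider signals of length $N$ with at most $K$ blocks, each of length at least $\Delta$, where $3\le K\le N/\Delta$. Adjacent blocks differ in level by a sufficiently large factor, and squared magnitudes within a block differ by at most a fraction $\varepsilon$. We show that the largest $\varepsilon$ for which one convex function equals a weighted mixed norm with the correct partition at all these signals is of order
$$\frac{\Delta}{NK\log\bigl(eN/(K\Delta)\bigr)}.$$
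For $N\ge4$, the LOP-$\ell_2/\ell_1$ penalty tolerates no positive $\varepsilon$ in the worst case, even when tuned to each signal. A reweighted version tolerates $\varepsilon=\Delta^2/(2N^2)$, which is the optimal order when $K$ is proportional to $N/\Delta$.

## I. Introduction

The mixed $\ell_2/\ell_1$ norm is the standard penalty for block-sparse signals whose partition is known [1]. For unknown partitions, the study in [2] introduces the LOP-$\ell_2/\ell_1$ penalty, which encodes the partition in a latent vector of bounded total variation. Related constructions appear in [3], [4]. Kuroda, Cavalcante, and Yukawa [5] give a sufficient condition under which this penalty equals a weighted mixed norm. They interpret the condition as saying that components of similar magnitudes are grouped and those of different magnitudes are separated. Nonconvex variants have since been proposed [6]. To our knowledge, it has not been determined how much variation within a block such a guarantee can allow, or whether another convex penalty would allow more.

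Our first aim is to answer this question for all convex penalties. Let $M:=N/\Delta$ and $\Lambda:=K\log(eM/K)$, where $3\le K\le M$. Theorem 1 shows that a single convex penalty that selects the desired partition exactly, for every signal in the class, tolerates a relative variation of at most $108/(M\Lambda)$. This holds however widely the block levels are separated. Theorem 2 constructs a norm that tolerates $1/(25M\Lambda)$ when the separation is large enough. Earlier studies of the whole class of convex penalties use other criteria, namely restricted isometry guarantees [7] and estimation error under Gaussian designs [8].

Our second aim is to place the LOP-$\ell_2/\ell_1$ penalty on this scale (Theorem 3). It fails on three-block staircases with arbitrarily small variation. This is the counterpart of the staircase problem found by Rojas and Wahlberg for the fused lasso [9]. Parabolic weights in the total variation raise the tolerance to $1/(2M^2)$. For $K\ge5$ and integer $M\ge9$, no weights improve this order, even with signal-dependent tuning. Concave weights were used earlier by Bleakley and Vert [10] to remove boundary effects in change-point detection.

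## II. Preliminaries

For integers $i<j$, we write $(i,j]:=\{i+1,\dots,j\}$. The subvector of $x\in\mathbb R^N$ indexed by $B$ is $x_B$, and the indicator vector of $B$ is $\mathbf 1_B$. The Euclidean norm is $\|\cdot\|$, and logarithms are natural. Throughout, $N,K,\Delta$ are positive integers with
$$3\le K\le M:=N/\Delta,\qquad \Lambda:=K\log(eM/K).$$

We use two standard facts [11, Sects. 23–24]. The subdifferential of a finite convex function is monotone, is locally bounded, and has a closed graph. If $h$ is the support function of a nonempty compact convex set $Z$, then $\partial h(v)$ is the set of maximizers of $\langle\cdot,v\rangle$ over $Z$.

### A. Desired block partitions and tolerance

A *pattern* $\pi$ is a partition of $(0,N]$ into at most $K$ intervals, called blocks, each of length at least $\Delta$. Each boundary between blocks is labeled *up* or *down*, according to whether the block on its right is the higher or the lower one.

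For $\varepsilon\in(0,1)$, a nonzero vector $v$ is *$\varepsilon$-flat* if $\min_n v_n^2\ge(1-\varepsilon)\max_n v_n^2$. The *level* of $x$ on $B$ is $\|x_B\|/\sqrt{|B|}$. For $C>1$, let $X_\pi(\varepsilon,C)$ be the set of $x\in\mathbb R^N$ such that

- $x_B$ is $\varepsilon$-flat for every block $B$ of $\pi$;
- at every boundary, the level of the higher block is at least $C$ times that of the lower block.

These are quantitative forms of the two criteria for a desired partition in [5, Remark 1].

**Definition 1.** A convex function $\psi\colon\mathbb R^N\to\mathbb R$ has *tolerance $\varepsilon$* if there are $C>1$ and weights $w_B^\pi>0$ such that
$$\psi(x)=\sum_{B\in\pi}w^\pi_B\|x_B\|\qquad\text{for all }\pi\text{ and all }x\in X_\pi(\varepsilon,C).\tag{1}$$
It has *tolerance $\varepsilon$ with drift $\kappa\ge1$* if, in place of (1), each such $x$ admits $z\in\partial\psi(x)$ with
$$z_B=w_B\frac{x_B}{\|x_B\|},\qquad w_B\in[w_B^\pi,\kappa w_B^\pi]\qquad(B\in\pi).\tag{2}$$

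The second notion is weaker, since it asks only for tangency to a mixed norm and lets the weights depend on $x$. Indeed, (1) gives (2) with $\kappa=1$ at interior points of $X_\pi(\varepsilon,C)$ by differentiation, and at its other points by taking limits.

Tolerance has a direct meaning in estimation. Suppose that a least-squares estimate regularized by the right-hand side of (1) lies in $X_\pi(\varepsilon,C)$. By (2), it also solves the problem regularized by $\psi$, which uses no knowledge of $\pi$. By continuity, (1) extends to block-sparse signals in the closure of $X_\pi(\varepsilon,C)$, where low blocks may vanish.

### B. The LOP-$\ell_2/\ell_1$ penalty with edge weights

Let $\phi(t,s):=t^2/(2s)+s/2$ for $s>0$, let $\phi(0,0):=0$, and let $\phi:=\infty$ otherwise. For edge weights $b_1,\dots,b_{N-1}>0$, put $\mathrm{TV}_b(\sigma):=\sum_n b_n|\sigma_{n+1}-\sigma_n|$ and
$$\psi_{\alpha,b}(x):=\min_{\mathrm{TV}_b(\sigma)\le\alpha}\sum_{n=1}^N\phi(x_n,\sigma_n),\tag{3}$$
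$$\Omega_b(x):=\min_{\sigma}\Bigl[\sum_{n=1}^N\phi(x_n,\sigma_n)+\mathrm{TV}_b(\sigma)\Bigr].\tag{4}$$
Both functions are convex, and $\Omega_b$ is a norm. The penalty of [2], [5] is (3) with all $b_n=1$.

If $x$ has no zero component, the minimizers are unique and positive. For $\alpha=0$, the minimizer in (3) is constant. For $\alpha>0$, Slater's condition shows that it is the minimizer in (4) with $b$ replaced by $\beta b$ for some $\beta\ge0$.

## III. The optimal order of tolerance for convex penalties

### A. A bound for every convex penalty

The next theorem places no restriction on the separation $C$ or on the positive weights $w_B^\pi$.

**Theorem 1.** *If a convex function $\psi\colon\mathbb R^N\to\mathbb R$ has tolerance $\varepsilon$ with drift $\kappa$, then*
$$\varepsilon\le\frac{108}{M\Lambda}+\frac{24\log\kappa}{\Lambda}.$$
*In particular, tolerance $\varepsilon$ requires $\varepsilon\le108/(M\Lambda)$.*

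The proof compares two requirements. Along a descending staircase, convexity forces the weight per component to drop at every step. Yet the last block of the staircase cannot have a much smaller weight than a peak, because it could be replaced by a short gap followed by a peak.

*Proof.* Put $d:=\lfloor K/2\rfloor$ and $q:=\lfloor M/K\rfloor\ge1$. Note that $K/3\le d\le K-2$. Split $(0,N]$ into consecutive intervals $J_1,\dots,J_d,V,I$ with
$$|J_1|=L,\quad |J_2|=\dots=|J_d|=q\Delta,\quad |V|=\Delta,\quad |I|=L',\quad |L-L'|\le1.$$
Then $L+L'\ge N-dq\Delta\ge\max\{N/2,\,2q\Delta\}$. Hence $L,L'\ge q\Delta$ and
$$\frac\Delta L+\frac\Delta{L'}\le\frac{9\Delta}{2(L+L')}\le\frac9M.\tag{5}$$

Let $Z_0:=\partial\psi(0)$. For $1\le j\le d$, let $Z_j$ be the set of maximizers of $\langle\cdot,\mathbf 1_{J_j}\rangle$ over $Z_{j-1}$. Let $h_j$ be the support function of $Z_j$, so that $Z_j=\partial h_{j-1}(\mathbf 1_{J_j})$.

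*Step 1: each $h_j$ inherits (2).* Let $\pi$ begin with $J_1,\dots,J_j$, each followed by the label *down*. Call its other blocks *remaining*. Let $v$ vanish on $J_1,\dots,J_j$ and satisfy the flatness and level conditions of $X_\pi(\varepsilon,C)$ among the remaining blocks. We claim that some $z\in\partial h_j(v)$ satisfies (2), with $v$ in place of $x$, on every remaining block.

Let $f$ be a finite convex function and let $z_t\in\partial f(u+tv)$. As $t\downarrow0$, the vectors $z_t$ have a cluster point $z\in\partial f(u)$. Monotonicity gives $\langle z_t-z',v\rangle\ge0$ for all $z'\in\partial f(u)$, so $z$ maximizes $\langle\cdot,v\rangle$ over $\partial f(u)$.

For $j=0$, apply this with $f=\psi$ and $u=0$. For $j\ge1$, apply it with $f=h_{j-1}$ and $u=\mathbf 1_{J_j}$. For small $t$, the vector $u+tv$ satisfies the hypothesis of the claim for $j-1$, which supplies $z_t$. Property (2) passes to the limit, and the claim follows by induction.

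Now let $B$ be a remaining block that is higher than each of its remaining neighbors. Let $v$ be positive and $\varepsilon$-flat on $B$, and zero elsewhere. Fill the other remaining blocks with positive constants that obey the level conditions, and let these constants tend to zero. The claim and the closed graph property give $z\in\partial h_j(v)\subset Z_j$ with
$$z_B=w\frac{v_B}{\|v_B\|},\quad w\in[w_B^\pi,\kappa w_B^\pi],\quad z\ge0\text{ on all remaining blocks}.\tag{6}$$

Here $w=w(v)=h_j(v)/\|v\|$, and this number does not depend on $v$. To see this, let $v'$ be another such vector, at angle $\vartheta$ from $v$. Since $h_j(v')\ge\langle z,v'\rangle$, we have $w(v')\ge w(v)\cos\vartheta$. Positive $\varepsilon$-flat vectors form a convex cone, so we may divide the angle into $n$ equal parts and obtain $w(v')\ge w(v)\cos^n(\vartheta/n)$. Let $n\to\infty$, and then exchange $v$ and $v'$. Thus
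$$w=h_j(\mathbf 1_B)/\sqrt{|B|}.\tag{7}$$

*Step 2: longer blocks have smaller weight per component.* Let $E_j(\ell)$ be the interval of length $\ell$ immediately after $J_1\cup\dots\cup J_j$, with $E_0(\ell)=(0,\ell]$. Put $g_j(\ell):=h_j(\mathbf 1_{E_j(\ell)})/\ell$. Call $\ell'\ge\Delta$ *usable* for $j$ if the number of indices after $E_j(\ell')$ is zero or at least $\Delta$. In that case $J_1,\dots,J_j,E_j(\ell')$ and the rest, if nonempty, form a descending pattern with at most $d+2\le K$ blocks.

Let $\ell<\ell'$ with $\ell'$ usable. Apply (6) and (7) to $B=E_j(\ell')$, with $v$ equal to $1$ on its first $\ell$ indices and to $\sqrt{1-\varepsilon}$ on the others. On $E_j(\ell)$, the resulting $z\in Z_j$ has the constant value $g_j(\ell')\sqrt{\ell'}/\|v\|$, which therefore cannot exceed $g_j(\ell)$. Since $\|v\|^2=\ell'-\varepsilon(\ell'-\ell)$,
$$0<g_j(\ell')\le g_j(\ell)\sqrt{1-\varepsilon(1-\ell/\ell')}.\tag{8}$$

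*Step 3: the losses accumulate.* Let $0\le j<d$ and $\ell=|J_{j+1}|$. The length $\ell+\Delta$ is usable because $L'\ge\Delta$. A point of $Z_{j+1}\subset Z_j$ that attains $h_{j+1}(\mathbf 1_{E_{j+1}(\Delta)})$ shows that
$$(\ell+\Delta)\,g_j(\ell+\Delta)\ge\ell\, g_j(\ell)+\Delta\, g_{j+1}(\Delta).$$
Together with (8), this gives
$$g_{j+1}(\Delta)\le g_j(\ell+\Delta)\le g_j(\ell).\tag{9}$$

Put $\theta:=\prod_{i=2}^{q+1}(1-\varepsilon/i)^{1/2}$ and $\rho:=h_0(\mathbf 1_{J_1})/L$. By (9), $g_1(\Delta)\le\rho$. For $1\le j<d$, apply (8) along the lengths $\Delta,2\Delta,\dots,(q+1)\Delta$ and then use (9). This yields $g_{j+1}(\Delta)\le\theta g_j(\Delta)$.

For $j=d$, apply (8) along $\Delta,\dots,q\Delta,L'+\Delta$. Since $L'\ge q\Delta$, these lengths are usable and the last is at least $(q+1)\Delta$. Therefore
$$g_d(L'+\Delta)\le\theta g_d(\Delta)\le\theta^d\rho.\tag{10}$$

*Step 4: a short gap limits the total loss.* Let $\pi$ have blocks $J_1,\dots,J_d,V,I$, descending to $V$ and then rising to $I$. Put $\rho':=h_0(\mathbf 1_I)/L'$. Apply (6) to $B=I$ and $v=\mathbf 1_I$, first with $j=0$ and then with $j=d$. We obtain
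$$0<L'\rho'\le\kappa w_I^\pi\sqrt{L'},\qquad w_I^\pi\sqrt{L'}\le h_d(\mathbf 1_{V\cup I})=(L'+\Delta)\,g_d(L'+\Delta).$$
By (10), $\rho'\le\kappa\theta^d(1+\Delta/L')\rho$.

Run the same argument from right to left, starting with $I$, ending with $J_1$, and subdividing the indices between them afresh. It gives $0<\rho\le\kappa\theta^d(1+\Delta/L)\rho'$. Multiplying the two inequalities and taking logarithms yields
$$\varepsilon\, d\sum_{i=2}^{q+1}\frac1i\le\frac\Delta L+\frac\Delta{L'}+2\log\kappa.\tag{11}$$
The sum is at least $\frac12$ and at least $\frac12\log(q+1)$, so it is at least $\frac14\log(eM/K)$. With $d\ge K/3$ and (5), we obtain $\varepsilon\Lambda/12\le9/M+2\log\kappa$. ∎

**Remark 1.** The partition itself is easy to identify. If $C>(1-\varepsilon)^{-3/2}$, it can be read off the ratios $|x_{n+1}/x_n|$. The sets $X_\pi(\varepsilon,C)$ are then disjoint, so without convexity (1) can be met for every $\varepsilon<1$. In contrast, for $N=100$, $\Delta=5$, and $K=20$, inequality (11) limits the tolerance of every convex penalty to $0.08$.

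**Remark 2.** Signal-dependent weights can give a fixed tolerance $\varepsilon$ only if $\kappa\ge\exp(\varepsilon\Lambda/24-9/(2M))$, which grows exponentially with the number of blocks. We do not claim that this dependence on $\kappa$ is sharp.

**Remark 3.** The proof uses (2) only in an arbitrarily small ball around the origin. It also applies to $\psi-f$ with $\psi$ convex and $f$ continuously differentiable, if (2) is read for $\partial\psi-\nabla f$. The only change is to take $Z_0=\partial\psi(0)-\nabla f(0)$. Hence the generalized Moreau enhancement used in [5] obeys the same bound.

### B. A norm that attains the optimal order

**Theorem 2.** *There is a norm on $\mathbb R^N$ with tolerance $\varepsilon=1/(25M\Lambda)$. It satisfies (1) with $C=5KN^{3/2}/\varepsilon$ and weights $\sqrt{|B|/2}\le w_B^\pi\le\sqrt{|B|}$.*

The construction lowers the weights along every staircase by the logarithmic amounts that appeared in the proof of Theorem 1. It charges each gap enough to outweigh all these reductions together.

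*Proof.* Put $\tau:=4\varepsilon$, and define the *cost* of a length $\ell>0$ by $c(\ell):=\tau(3+\log(\ell/\Delta))$. For a pattern with $k\le K$ blocks, Jensen's inequality gives
$$\sum_{B\in\pi}c(|B|)\le\tau k\Bigl(3+\log\frac Mk\Bigr)\le3\tau\Lambda=\frac{12}{25M}.\tag{12}$$

A *valley* is a block with two neighbors, both higher. A block $A$ is an *ancestor* of $B$ if $B$ is reached from $A$ by zero or more moves to a lower neighbor. It is a *proper* ancestor if $A\ne B$. Define
$$\delta_\pi(B):=\begin{cases}\Delta/(2|B|),&\text{if $B$ is a valley},\\[2pt] \sum_{A\text{ ancestor of }B}c(|A|),&\text{otherwise},\end{cases}\qquad w_B^\pi:=\sqrt{|B|\,(1-\delta_\pi(B))}.$$
By (12) and $\Delta/(2|B|)\ge1/(2M)$, every block satisfies
$$3\tau\le\sum_{A\text{ ancestor of }B}c(|A|)\le\delta_\pi(B)\le\frac12.\tag{13}$$

Let $Y_\pi$ be the compact set of $z\in\mathbb R^N$ such that $z_B$ is $\varepsilon$-flat and $\|z_B\|=w_B^\pi$ for every $B\in\pi$. Define
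$$\psi^\star(x):=\max_{\pi'}\max_{z\in Y_{\pi'}}\langle z,x\rangle.$$
This is a norm, because each $Y_{\pi'}$ is invariant under sign changes and its vectors have no zero component. For $x\in X_\pi(\varepsilon,C)$, the maximum over $Y_\pi$ equals $\sum_Bw_B^\pi\|x_B\|$. It remains to show that no $z\in Y_{\pi'}$ gives more.

Fix $\pi'$ and $z\in Y_{\pi'}$. Call $B\in\pi$ *matched* if it is also a block of $\pi'$ and has the same ancestors there. A matched block has the same boundary labels and the same weight in both patterns. Call $B$ *critical* if it is unmatched and all its proper ancestors are matched. We shall prove that
$$\|z_B\|^2\le(w_B^\pi)^2-\tau/10\qquad\text{for every critical }B.\tag{14}$$

Let $B'_1,\dots,B'_r$ be the blocks of $\pi'$ that meet $B$, from left to right. Put
$$\ell:=|B|,\quad \ell_i:=|B_i'|,\quad m_i:=|B'_i\cap B|,\quad\delta_i:=\delta_{\pi'}(B'_i),\quad \xi_i:=\frac\tau2\Bigl(1-\frac{m_i}{\ell_i}\Bigr).$$
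By flatness, the fraction of $\|z_{B'_i}\|^2$ that lies in $B$ is at most
$$\frac{m_i}{m_i+(1-\varepsilon)(\ell_i-m_i)}\le\frac{m_i}{\ell_i}(1+\xi_i).$$
Hence $\|z_B\|^2\le\ell-S$, where $S:=\sum_im_i(\delta_i-\xi_i)$. By (13), each term of $S$ is at least $5\tau/2$. For (14), it suffices to show that $S-\ell\delta_\pi(B)\ge\tau/10$.

*Case 1: some valley of $\pi'$ is contained in $B$.* That valley contributes $\Delta/2$ to $S$. If $B$ is not a valley of $\pi$, then $\ell\delta_\pi(B)\le12\Delta/25$ by (12), so the difference is at least $\Delta/50\ge\tau/10$.

If $B$ is a valley of $\pi$, then $\ell\delta_\pi(B)=\Delta/2$. Moreover $r\ge2$, since otherwise $B$ would be a block of $\pi'$ between its two matched neighbors and would itself be matched. Another term of $S$ then supplies the required margin.

*Case 2: no valley of $\pi'$ is contained in $B$.* The blocks $B'_i$ then rise to a top block $B'_t$ and descend after it.

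Suppose that $B$ has a higher left neighbor in $\pi$. This neighbor is matched, so $B'_1$ starts where $B$ starts and is lower than that neighbor. Since $B'_1$ is not a valley contained in $B$, we have $t=1$. In the same way, a higher right neighbor forces $t=r$. Both cannot occur, because then $r=1$ and $B'_1=B$ would be a valley.

Thus $B$ is not a valley, and each of its proper ancestors in $\pi$ is an ancestor of $B'_t$ in $\pi'$. If $a$ is the total cost of these proper ancestors, then (13) gives
$$\delta_\pi(B)=a+c(\ell),\qquad\delta_i\ge a+\sum_{j=\min(i,t)}^{\max(i,t)}c(\ell_j).$$
For $y,y'\ge\Delta$, we have $c(y)+c(y')\ge c(y+y')+\tau(3-\log2)$. Therefore
$$\delta_i\ge a+c(y_i)+\tau(3-\log 2)\qquad(i\ne t),$$
where $y_i$ is the total length of the blocks from $B'_t$ to $B'_i$ inclusive.

List the $R:=\ell-m_t$ indices of $B\setminus B'_t$ in order of distance from $B'_t$. The $\nu$th is at distance at least $\nu/2$. If it lies in $B'_i$, then $y_i\ge(m_t+\nu)/2$, and so
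$$\delta_i-\xi_i-\delta_\pi(B)\ge\tau\Bigl(\frac52-2\log2-\log\frac{\ell}{m_t+\nu}\Bigr).$$
For each of the $m_t$ indices of $B\cap B'_t$, the bound $\xi_t\le\frac\tau2\log(\ell_t/m_t)$ gives
$$\delta_t-\xi_t-\delta_\pi(B)\ge\frac\tau2\log\frac{\ell_t}{m_t}-\tau\log\frac{\ell}{m_t}.$$
We sum over all indices of $B$ and use
$$\sum_{\nu=1}^R\log\frac\ell{m_t+\nu}\le\int_{m_t}^\ell\log\frac\ell y\,dy=R-m_t\log\frac\ell{m_t}.$$
The result is
$$S-\ell\delta_\pi(B)\ge\tau\Bigl(\frac32-2\log2\Bigr)R+\frac\tau2\,m_t\log\frac{\ell_t}{m_t}.$$
If $R\ge1$, the first term exceeds $\tau/10$. If $\ell_t>m_t$, the second is at least $\frac\tau2\log2$. Otherwise $B'_t=B$. Since $B$ is unmatched, it then has an additional ancestor in $\pi'$, so $\delta_t\ge\delta_\pi(B)+3\tau$ and $\xi_t=0$. This proves (14).

By (14), every critical block satisfies $w_B^\pi-\|z_B\|\ge\tau/(20\sqrt N)$. Every matched block satisfies $\|z_B\|=w_B^\pi$. Every other block $B$ has a critical proper ancestor $A$, found by passing repeatedly to an unmatched proper ancestor. For such a block, $\|x_B\|\le\sqrt N\|x_A\|/C$ and $\|z_B\|\le\sqrt N$. The Cauchy–Schwarz inequality now yields
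$$\sum_{B\in\pi}w_B^\pi\|x_B\|-\langle z,x\rangle\ge\Bigl(\frac\tau{20\sqrt N}-\frac{KN}C\Bigr)\sum_{A\text{ critical}}\|x_A\|=0,$$
by the choice of $C$. ∎

**Remark 4.** Theorems 1 and 2 determine the best tolerance up to an absolute constant, for all $3\le K\le N/\Delta$. The norm $\psi^\star$ serves to show that the bound is attained. We do not give an efficient algorithm for it.

## IV. Application to the LOP-$\ell_2/\ell_1$ penalty

Theorem 1 concerns one penalty that serves all signals, whereas the parameter $\alpha$ in [5] may be chosen for the signal at hand. Parts (i) and (iii) below allow this freedom. Let $\hat\sigma(x,\alpha)$ denote the minimizer in (3).

**Theorem 3.**

(i) *Let $N\ge4$ and $b_n=1$ for all $n$. For every $\varepsilon\in(0,1)$ and $C>1$, there are a three-block pattern $\pi$ and $x\in X_\pi(\varepsilon,C)$ such that, for every $\alpha\ge0$, the maximal intervals on which $\hat\sigma(x,\alpha)$ is constant do not form the partition of $\pi$.*

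(ii) *Let $b_n=\Delta\,n(N-n)/(2N^2)$. Then $\Omega_b$ has tolerance $1/(2M^2)$, with $C=2$ and $|B|/2\le(w_B^\pi)^2\le3|B|/2$.*

(iii) *Let $K\ge5$, let $M\ge9$ be an integer, and fix any positive edge weights. Suppose that for every $\pi$ and $x\in X_\pi(\varepsilon,C)$ there is $\alpha\ge0$ such that the jumps of $\hat\sigma(x,\alpha)$ have exactly the positions and directions given by $\pi$. Then $\varepsilon\le4/(M(M-8))$.*

*Proof.* Let $x$ have no zero component. A positive vector $\sigma$ is the minimizer in (4) with weights $\beta b$ if and only if there are $p_0,\dots,p_N$ such that $p_0=p_N=0$ and
$$\frac{x_n^2}{\sigma_n^2}=1+2(p_{n-1}-p_n)\quad(1\le n\le N),\qquad |p_n|\le\beta b_n\quad(1\le n<N),\tag{15}$$
with $p_n=\beta b_n\operatorname{sgn}(\sigma_{n+1}-\sigma_n)$ at every jump.

Suppose that $\sigma$ equals $s$ on $B=(i,j]$, and put $\ell=j-i$. Let $F_m$ be the fraction of $\|x_B\|^2$ carried by the first $m$ components of $x_B$. By summation, the equalities in (15) on $B$ are equivalent to
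$$W_B:=\ell+2(p_i-p_j)=\frac{\|x_B\|^2}{s^2},\tag{16}$$
$$p_{i+m}=\Bigl(1-\frac m\ell\Bigr)p_i+\frac m\ell p_j+\frac{W_B}2\Bigl(\frac m\ell-F_m\Bigr)\qquad(0<m<\ell).\tag{17}$$

(i) Take three ascending blocks with middle block $(i,j]=(\Delta,N-\Delta]$, whose length is at least two. Choose a positive nondecreasing $x\in X_\pi(\varepsilon,C)$ that is not constant on the middle block. For $\alpha=0$, the minimizer has no jump.

For $\alpha>0$, a downward jump at $n$ would give $p_n=-\beta$. Then (15) would give $x_n\ge\sigma_n>\sigma_{n+1}\ge x_{n+1}$, which is impossible. Hence, if $(i,j]$ were a maximal constant interval, we would have $p_i=p_j=\beta$. Since $F_1<1/\ell$, (17) would give $p_{i+1}>\beta$, contrary to (15).

(ii) Put $\varepsilon=1/(2M^2)\le1/18$, $\beta=1$, and $b_0=b_N=0$. Then $b_n=(\varepsilon/\Delta)\,n(N-n)\le\Delta/8$. Let $x\in X_\pi(\varepsilon,2)$. At each boundary $n$, set $p_n=b_n$ for *up* and $p_n=-b_n$ for *down*. Each block then has $W_B\in[|B|/2,3|B|/2]$, and $W_B$ depends only on $\pi$ and $B$.

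Define $\sigma$ by (16) and the other $p_n$ by (17). On each block, the ratio of $\sigma$ to the level of $x$ lies in $[\sqrt{2/3},\sqrt2]$. Since $C=2>\sqrt3$, all jumps have the prescribed directions.

Flatness gives $|F_m-m/\ell|\le\frac{\varepsilon}{1-\varepsilon}\,m(\ell-m)/\ell^2$. At $i+m$, the parabola $b$ exceeds its chord between $i$ and $j$ by $(\varepsilon/\Delta)\,m(\ell-m)$. Therefore
$$|p_{i+m}|\le b_{i+m}-\varepsilon\,m(\ell-m)\Bigl(\frac1\Delta-\frac{3}{4(1-\varepsilon)\ell}\Bigr)\le b_{i+m},$$
so $\sigma$ is the minimizer. Write $s_B$ for its value on $B$. Summation by parts in $\mathrm{TV}_b(\sigma)=\sum_np_n(\sigma_{n+1}-\sigma_n)$ gives
$$\Omega_b(x)=\sum_{B\in\pi}\Bigl(\frac{\|x_B\|^2}{2s_B}+\frac{W_Bs_B}2\Bigr)=\sum_{B\in\pi}\sqrt{W_B}\,\|x_B\|.$$

(iii) Put $a_i:=b_{i\Delta}$ for $1\le i\le M-1$. Let $\gamma$ be the minimum of $2a_j-a_{j-1}-a_{j+1}$ over $2\le j\le M-2$. By reflection, we may assume that it is attained at some $j\le M/2$. Put $k:=\lfloor M/2\rfloor+2$, and take the five blocks with boundaries
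$$(j-1)\Delta,\quad(j+1)\Delta,\quad k\Delta,\quad(k+1)\Delta.$$
Make the fourth block a valley. Label both boundaries of the second block *up* if $a_{j-1}\ge a_{j+1}$, and *down* otherwise.

Choose $x\in X_\pi(\varepsilon,C)$ constant on each half of the second block, with squared values in the ratio $(1-\varepsilon):1$ and the smaller value next to the lower neighbor. The assumed $\alpha$ is positive. Let $\beta$ be its multiplier.

On the second block, $W_B\ge2\Delta$ and $|F_\Delta-\frac12|\ge\varepsilon/4$. The terms of (17) at $m=\Delta$ are all nonnegative or all nonpositive. Hence $|p_{j\Delta}|\le\beta a_j$ gives $\beta\gamma\ge\varepsilon\Delta/2$. On the valley, $W_B>0$ gives $\beta(a_k+a_{k+1})<\Delta/2$. It follows that
$$\gamma>\varepsilon(a_k+a_{k+1})>0.$$

The sequence $a_i-\frac\gamma2(i-1)(M-1-i)$ is concave on $1\le i\le M-1$ and positive at both ends, so it is positive throughout. Thus
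$$a_k+a_{k+1}\ge\gamma\,\frac M2\Bigl(\frac M2-4\Bigr).$$
Combining the last two inequalities proves the claim. ∎

**Remark 5.** Part (i) is consistent with [5, Theorem 1], whose hypothesis is a sufficient condition on an individual signal. It shows that this hypothesis cannot be replaced by any fixed positive allowance for variation within blocks together with any fixed separation between blocks.

**Remark 6.** When $K$ is proportional to $M$, so is $\Lambda$. Parabolic weights then make the additive form (4) optimal among all convex penalties, up to a constant factor. For fixed $K\ge5$ and large integer $M$, the best convex tolerance is of order $1/(M\log M)$, while every edge-weighted LOP-$\ell_2/\ell_1$ penalty is limited to order $1/M^2$ in the sense of part (iii).
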